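# Scalable Spectral Clustering with Nyström Approximation: Relative-Error Bounds and Their Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering works with the normalized affinity matrix $D^{-1/2}KD^{-1/2}$. Each of its entries depends on two full rows of the kernel matrix $K$, so the relative-error theory of the Nyström method does not apply. Wang, Gittens, and Mahoney (2019) judged it unlikely that spectral clustering with Nyström approximation has a bounded approximation ratio.

This work determines what is possible for every positive semidefinite $K$ with nonnegative entries and unit diagonal. Reading $\tilde O(nk^{3/2}/\epsilon)$ entries suffices for a $(1+\epsilon)$-optimal spectral embedding. Reading $\tilde O(nk^{3/2}/\epsilon^2)$ entries suffices for $O(k/\epsilon)$ features that preserve all rank-$k$ projection costs. On these features, any $\gamma$-approximate $k$-means algorithm attains ratio $\gamma(1+\epsilon)$ for the normalized cut in its weighted kernel $k$-means form. The running time is nearly linear in $n$, and nothing is assumed about coherence, degrees, or spectral gaps.

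Both counts are optimal in $n$, $k$, and $\epsilon$ up to logarithms. Even a constant-factor clustering needs $\Omega(nk^{3/2})$ entries in general, although $\tilde O(nk)$ suffice for the Gaussian kernel. In contrast, every method that sees only $c$ columns of $K$, including the classical Nyström heuristic, has worst-case ratio $\Omega(n/c^2)$.

**Keywords:** spectral clustering, normalized cut, the Nyström method, kernel query complexity

## 1 Introduction

Spectral clustering is a standard way to find groups that are not linearly separable (Shi and Malik, 2000; Ng et al., 2002). It treats a kernel matrix $K\in\mathbb R^{n\times n}$ as a weighted graph with degrees $d_i=\sum_jK_{ij}$. It seeks a partition $\mathcal J=\{J_1,\dots,J_k\}$ with small normalized cut
$$\mathrm{Ncut}(\mathcal J)=\sum_{J\in\mathcal J}\frac{\sum_{i\in J,\,j\notin J}K_{ij}}{\sum_{i\in J}d_i}.$$
Let $D=\mathrm{diag}(d_i)$ and $N=D^{-1/2}KD^{-1/2}$, and let $\phi_i$ be feature vectors with $\langle\phi_i,\phi_j\rangle=K_{ij}$. Dhillon et al. (2004) showed that minimizing the normalized cut is a weighted kernel $k$-means problem:
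$$f(\mathcal J):=\sum_{J\in\mathcal J}\min_m\sum_{i\in J}d_i\Big\|\frac{\phi_i}{d_i}-m\Big\|^2=\mathrm{Ncut}(\mathcal J)+\mathrm{tr}\,N-k.\tag{1}$$
Its relaxation is solved by the top $k$ eigenvectors of $N$, which form the *spectral embedding*.

Forming $N$ takes $n^2$ kernel evaluations. Fowlkes et al. (2004) therefore replaced $K$ by a Nyström approximation built from a few columns, and normalized the result. The heuristic is widely used. Wang et al. (2019), who proved relative-error bounds for kernel $k$-means, pointed out that it can produce badly wrong and even negative degrees. They doubted that its approximation ratio could be bounded and recommended abandoning it. Tremblay and Loukas (2019) also list the passage from a good approximation of $K$ to a good approximation of the normalized matrix as an open problem. Can spectral clustering have a relative-error guarantee at a cost linear in $n$?

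We show that it can. Our method first estimates the degrees, then applies the Nyström method to the matrix normalized by these estimates, and finally runs weighted linear $k$-means.

The difficulty lies in the first step. The better the data cluster, the more accurate the degrees must be, and plain sampling may then have to read all of $K$. We instead derive a *nonnegative entrywise lower bound* on $K$ from a few columns and sample only the remainder. The cost of this estimator does not grow as the optimum tends to zero.

### 1.1 Contributions

We give relative-error guarantees for the spectral embedding and for (1), using a number of kernel evaluations nearly linear in $n$. To our knowledge they are the first such guarantees without assumptions on the data. Table 1 lists the bounds.

**Table 1.** Kernel evaluations, for sufficiently large $n$.

| Task | Upper bound | Lower bound |
|---|---|---|
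| $(1+\epsilon)$-optimal spectral embedding | $\tilde O(nk^{3/2}/\epsilon)$ | $\Omega(nk^{3/2}/\epsilon)$ |
| Features preserving all projection costs | $\tilde O(nk^{3/2}/\epsilon^2)$ | $\Omega(nk^{3/2}/\epsilon^2)$ |
| Constant ratio for (1) | $\tilde O(nk^{3/2})$ | $\Omega(nk^{3/2})$ |
| Constant ratio for (1), Gaussian kernel | $\tilde O(nk)$ | $\Omega(nk)$ |

We also prove that the doubt of Wang et al. is justified in two respects. Methods that read only whole columns need about $\sqrt n$ of them. Moreover, any finite worst-case ratio for $\mathrm{Ncut}$ itself, without the constant in (1), needs $\Omega(n^2)$ entries.

### 1.2 Relation to Prior Work

Relative-error low-rank approximation is well understood when the entries of a positive semidefinite matrix are available (Musco and Musco, 2017; Musco and Woodruff, 2017; Wang et al., 2019; Bakshi et al., 2020; Epperly, 2026). Fernández et al. (2019) showed that kernel $k$-means has query complexity $\tilde\Theta(nk/\epsilon)$. These results do not apply to $N$, whose entries are unavailable. Our lower bound shows that normalization makes clustering harder by a factor $\sqrt k$.

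Pourkamali-Anaraki (2020) gives perturbation bounds for Nyström spectral clustering. Methods based on kernel density estimation (Bakshi et al., 2022; Shah et al., 2025) use the coordinates of the points. For the Gaussian kernel, their cost is polynomially superlinear in $n$ or depends on a lower bound on the entries.

We borrow several ideas:

- Projection-cost preservation is from Cohen et al. (2015a), and its use with a rank-restricted Nyström approximation follows Wang et al. (2019).
- Repeated uniform sampling with a leave-one-out analysis follows Cohen et al. (2015b) and Chierichetti et al. (2017).
- Subtracting a low-rank part before sampling is familiar from trace estimation (Meyer et al., 2021).
- Our hard instances combine equality queries, as in Fernández et al. (2019), with the paired perturbations of Paninski (2008).

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 states the algorithmic results and the matching lower bounds. Section 4 compares them with the classical Nyström heuristic, and Section 5 concludes. The proofs are in the appendices.

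## 2 Notation

**Affinity matrices.** An *affinity matrix* is a symmetric positive semidefinite (SPSD) matrix $K$ with $K_{ij}\ge0$ and $K_{ii}=1$. Examples are the Gaussian and Laplace kernels and the cosine similarity of nonnegative vectors. Write $K=\Phi\Phi^T$, where $\Phi$ has unit rows $\phi_i$, and put $A=D^{-1/2}\Phi$. Then $N=AA^T$ and $\|A\|_2=1$.

**Spectrum.** Let $\mathrm{tail}_k(\cdot)$ be the sum of all but the $k$ largest eigenvalues. We write
$$t=\mathrm{tr}\,N=\sum_i1/d_i,\qquad T=\mathrm{tail}_k(N),\qquad\text{so that}\quad t-k\le T\le t.$$

**Projection costs.** For a rank-$k$ orthogonal projection $\Pi$, let $\mathrm{cost}(\Pi)=\|(I-\Pi)A\|_F^2$. Its minimum is $T$, attained by the spectral embedding. Let $\Pi_{\mathcal J}$ project onto the span of the vectors $D^{1/2}\mathbf 1_J$, $J\in\mathcal J$. Then $f(\mathcal J)=\mathrm{cost}(\Pi_{\mathcal J})$. We write $f^\star=\min_{\mathcal J}f(\mathcal J)$.

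**Estimated degrees.** Given estimates $\hat d_i$, put $e_i=\hat d_i/d_i-1$. A hat on $A$, $N$, $T$, $\mathrm{cost}$, or $\Pi_{\mathcal J}$ means that $\hat d$ replaces $d$ in the definition.

**Model.** Algorithms read entries of $K$ adaptively and use exact arithmetic, including eigendecompositions of small matrices. We assume $k/\epsilon\le n$, since otherwise all of $K$ may be read. The notation $\tilde O$ hides powers of $\log n$, and $L=C\log n$ for a large absolute constant $C$. A weighted $k$-means algorithm is *$\gamma$-approximate* if its cost is always at most $\gamma$ times the optimum.

## 3 Our Main Results: Degree Estimation and Spectral Clustering Approximation

Section 3.1 presents the degree estimator. Section 3.2 applies it to spectral clustering, and Section 3.3 shows that the resulting bounds are optimal.

### 3.1 Estimating the Degrees

**Theorem 1 (Degrees).** *Let $0<\eta\le\min\{1,k/(4t)\}$. There is an algorithm that reads $\tilde O(nk^{3/2}/\eta)$ entries of an affinity matrix, runs in time $n\,\mathrm{poly}(k/\eta,\log n)$, and with probability at least $0.95$ returns $\hat d$ with*
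$$\max_i|\hat d_i/d_i-1|\le\sqrt{\eta T/k}.$$

The accuracy improves without limit as $T\to0$, at no extra cost. Plain sampling would use about $ntk/(\eta T)$ entries for the same guarantee.

### 3.2 Main Result for Approximate Spectral Clustering

**Algorithm 1 (Degree-corrected Nyström).** The inputs are $k$, $\epsilon$, and $\eta$.

1. Compute rough degrees $\bar d_i$ by Lemma 7. As soon as $\bar t=\sum_i1/\bar d_i$ is known to exceed $4k/\epsilon$, return $B=0$ and unit weights.
2. Compute $\hat d$ by Theorem 1. For each $i$ with $\bar d_i<k/(\epsilon\bar t)$, read row $i$ and set $\hat d_i=d_i$.
3. Compute a Nyström approximation of $\hat N$ by recursive ridge leverage score sampling. Truncate it to rank $s=2\lceil k/\epsilon\rceil$ and write the result as $BB^T$.
4. Return $\hat d$ and $B\in\mathbb R^{n\times s}$, whose rows we denote by $b_i$.

**Theorem 2 (Spectral Clustering with Nyström Approximation).** *Let $K$ be any affinity matrix and $\epsilon\in(0,1)$. With suitable parameters, Algorithm 1 returns $O(k/\epsilon)$ features in time $n\,\mathrm{poly}(k/\epsilon,\log n)$, and each of the following holds with probability at least $0.9$.*

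*(a) After reading $\tilde O(nk^{3/2}/\epsilon)$ entries, the top $k$ left singular vectors $Z$ of $B$ satisfy*
$$\mathrm{cost}(ZZ^T)\le(1+\epsilon)T.$$

*(b) After reading $\tilde O(nk^{3/2}/\epsilon^2)$ entries, there is $\alpha\ge0$ such that every rank-$k$ orthogonal projection $\Pi$ satisfies*
$$\big|\,\|(I-\Pi)B\|_F^2+\alpha-\mathrm{cost}(\Pi)\big|\le\epsilon\,\mathrm{cost}(\Pi).\tag{2}$$
*Moreover, a $\gamma$-approximate algorithm applied to the points $b_i/\hat d_i^{1/2}$ with weights $\hat d_i$ returns a partition $\mathcal J$ with*
$$f(\mathcal J)\le\gamma(1+\epsilon)f^\star.\tag{3}$$

**Remark 1.** Let $V_k$ be the exact spectral embedding, and let $\lambda_i$ be the eigenvalues of $N$. Expanding the cost in the eigenbasis of $N$ gives
$$\mathrm{cost}(ZZ^T)-T\ge\tfrac12(\lambda_k-\lambda_{k+1})\|ZZ^T-V_kV_k^T\|_F^2.$$
Part (a) therefore recovers the exact embedding whenever it is well defined, with squared error at most $2\epsilon T/(\lambda_k-\lambda_{k+1})$.

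For the most common kernels, clustering is cheaper. The hypothesis below holds for the Gaussian, Laplace, and rational quadratic kernels, because each family is closed under entrywise square roots.

**Theorem 3 (Gaussian and Related Kernels).** *If $[\sqrt{K_{ij}}]_{ij}$ is SPSD, then (3) can be achieved with probability at least $0.9$ from $\tilde O(nk/\epsilon^2)$ entries. The time bound and the number of features are as in Theorem 2.*

The factor $nk$ is necessary. If the points sit at the $k$ vertices of a regular simplex, then $f^\star=0$, and a kernel evaluation only tells whether two points coincide. Recovering the groups takes $\Omega(nk)$ such queries (Mazumdar and Saha, 2017).

### 3.3 Matching Lower Bounds

**Theorem 4 (Lower Bounds).** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge3$, $0<\epsilon\le c_0$, and $1<\gamma\le1+c_0k$, and let $n$ be sufficiently large in terms of these. An algorithm that succeeds with probability $2/3$ on every affinity matrix must read*

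*(a) $\Omega(nk^{3/2}/\epsilon)$ entries to find a rank-$k$ orthogonal projection of cost at most $(1+\epsilon)T$;*

*(b) $\Omega(nk^{3/2}/\epsilon^2)$ entries to find a matrix $B$, of any width, satisfying (2);*

*(c) $\Omega(nk^{3/2}/(\gamma-1))$ entries to find a partition with $f(\mathcal J)\le\gamma f^\star$.*

The hard instances are cosine similarities of nonnegative vectors with two nonzero coordinates.

## 4 Comparison to Classical Spectral Clustering with Nyström Approximation

A *column algorithm* reads whole columns of $K$, chosen adaptively, and may process them in any way. The method of Fowlkes et al. (2004) is one example.

**Theorem 5 (Column Algorithms).** *Let $k=3$ and $1\le c\le c_0\sqrt n$, for a small absolute constant $c_0$. For every column algorithm that reads $c$ columns and returns a partition, there is an affinity matrix with*
$$\mathbb E f(\mathcal J)\ge\Omega(n/c^2)\,f^\star.$$
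*The same holds for an algorithm that returns a rank-$k$ projection, with $\mathrm{cost}$ and $T$ in place of $f$ and $f^\star$. Conversely, for every $k$, the guarantees (2) and (3) can be achieved from $\tilde O(\sqrt n)\,\mathrm{poly}(k/\epsilon)$ columns.*

Thus, for fixed $k$ and $\epsilon$, column algorithms need about $n^{3/2}$ kernel evaluations, whereas Algorithm 1 needs $\tilde O(n)$.

With $\gamma=1$, the bound (3) says that $\mathrm{Ncut}(\mathcal J)\le\mathrm{Ncut}^\star+\epsilon f^\star$. This is a relative-error bound for $\mathrm{Ncut}$ itself whenever $f^\star/\mathrm{Ncut}^\star$ is bounded. Some such condition is unavoidable.

**Proposition 6.** *For $k=2$, achieving any finite approximation ratio for $\mathrm{Ncut}$ with probability $2/3$ on every affinity matrix requires $\Omega(n^2)$ entries.*

## 5 Conclusion

Degree normalization defeats every method that reads $o(\sqrt n)$ columns. A nearly linear number of scattered entries repairs this and gives spectral clustering the kind of guarantee known for kernel $k$-means.

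One gap remains. To find a single partition of ratio $1+\epsilon$, our bounds are $\Omega(nk^{3/2}/\epsilon)$ and $\tilde O(nk^{3/2}/\epsilon^2)$. They agree in $n$ and $k$ but not in $\epsilon$. We have not evaluated the algorithm experimentally.

## Appendix A. Proof of Theorem 1

We use Bernstein's inequality (Tropp, 2012). Let $Y_l$ be independent, mean-zero, symmetric $m\times m$ matrices with $\|Y_l\|_2\le R$ and $\|\sum_l\mathbb EY_l^2\|_2\le v$. Then
$$\Pr\Big(\Big\|\sum_lY_l\Big\|_2>x\Big)\le2m\exp\Big(-\frac{x^2}{2v+2Rx/3}\Big).$$
Expected resource bounds become worst-case bounds by stopping at a large constant multiple of the expectation. This adds an arbitrarily small constant to the failure probability.

### A.1 Technical Lemmas

The first lemma uses the stopping rule of Dagum et al. (2000).

**Lemma 7 (Rough Degrees).** *Draw uniformly random entries of row $i$, with replacement, until their sum reaches $L$. Let $m_i$ be the number of draws, and set $\bar d_i=3nL/(4m_i)$. With probability at least $1-n^{-10}$, we have $d_i/2\le\bar d_i\le d_i$ for all $i$.*

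*Proof.* The draws lie in $[0,1]$ and have mean $d_i/n$. By the Chernoff bounds, $\frac34nL/d_i\le m_i\le\frac32nL/d_i$ except with probability $e^{-\Omega(L)}$. ∎

We condition on this event from now on. The total number of draws is $\frac34nL\bar t$, and $t\le\bar t\le2t$. A *level* is a set $\{i:2^\ell\le\bar d_i<2^{\ell+1}\}$. There are $O(\log n)$ levels, and the true degrees in level $\ell$ lie in $[2^\ell,2^{\ell+2})$.

**Lemma 8 (Interpolation).** *By reading $\tilde O(k)$ columns of $K$ in expectation, one can compute a matrix $X\in\mathbb R^{n\times n}$, supported on those columns, with the following properties. Here $r_i=\|\phi_i-\sum_lX_{il}\phi_l\|$, and $|X|$ is the entrywise absolute value.*

*(i) The quantity $\rho=\sum_ir_i^2/\bar d_i$ satisfies $\mathbb E\rho=O(T\log n)$.*

*(ii) Row $i$ of $X$ is supported on the level of $i$ and has $\ell_1$ norm at most $12k$.*

*(iii) For every $i$, $\mathbb E(K|X|^T\mathbf 1)_i=O(kd_i\log n)$.*

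*Proof.* Treat each level separately, in rounds. Let $U$ be the set of points of the level that have not yet been accepted. Draw $m=12k$ feature vectors $x_1,\dots,x_m$ independently and uniformly from $U$, and read their columns. Let $W$ be their Gram matrix and $\mu=\mathrm{tail}_k(W)/k$. Define
$$g_\mu(x)=\min_{c\in\mathbb R^m}\Big\{\|c\|^2+\mu^{-1}\Big\|x-\sum_lc_lx_l\Big\|^2\Big\},$$
taking the limit when $\mu=0$. Accept $j\in U$ if $g_\mu(\phi_j)\le1$, and use the minimizer as row $j$ of $X$, adding the coefficients of repeated draws. Then $\|c\|\le1$ and $r_j^2\le\mu$. In particular, (ii) holds.

We claim that a round accepts at least half of $U$ in expectation. Draw one more vector $x_0$. Let $W_+$ be the Gram matrix of $x_0,\dots,x_m$, and put $\mu_+=\mathrm{tail}_{k+1}(W_+)/k$. Interlacing gives $\mu_+\le\mu$.

Let $g_l$ be the score of $x_l$ against the other $m$ vectors, at parameter $\mu_+$. By the Sherman–Morrison formula,
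$$\sum_{l=0}^m\frac{g_l}{1+g_l}=\mathrm{tr}\big(W_+(W_++\mu_+I)^{-1}\big)\le2k+1.$$
When $\mu_+=0$, the trace is read as $\mathrm{rank}\,W_+\le k+1$. Hence at most $4k+2$ scores exceed $1$. The scores are exchangeable and $g_\mu(x_0)\le g_0$, so $x_0$ is rejected with probability at most $(4k+2)/(12k+1)\le1/2$. This proves the claim. Each level therefore takes $O(\log n)$ rounds in expectation.

Let $V$ be the top-$k$ right singular subspace of $A$, so that $T=\sum_j\mathrm{dist}(\phi_j,V)^2/d_j$. Since $\mathrm{tail}_k(W)\le\sum_l\mathrm{dist}(x_l,V)^2$,
$$\mathbb E\big[\,|U|\mu\mid U\big]\le12\sum_{j\in U}\mathrm{dist}(\phi_j,V)^2.$$
A round in level $\ell$ adds at most $|U|\mu/2^\ell$ to $\rho$. In expectation this is at most $48$ times the level's share of $T$. Summing over rounds and levels gives (i).

Finally, a round adds at most $|U|\sum_l\langle\phi_i,x_l\rangle$ to $(K|X|^T\mathbf 1)_i$. The conditional expectation of this quantity is $12k\sum_{j\in U}K_{ij}$. Summing gives (iii). ∎

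### A.2 Structural Result

The next lemma combines positive semidefiniteness with nonnegativity. It leaves an unknown part $G$ whose entries are small *and* whose row sums are at most the degrees.

**Lemma 9 (Clipping).** *Let $X,X'$ be any $n\times n$ matrices, with residuals $r_i,r_i'$ defined as in Lemma 8. Put*
$$M=XK+KX'^T-XKX'^T,\qquad H_{ij}=\min\{M_{ij},r_ir_j'\},\qquad G=K-M+H.$$
*Then*
$$0\le G_{ij}\le\min\{K_{ij},2r_ir_j'\},\qquad|H_{ij}|\le\min\{|M_{ij}|,r_ir_j'\}.$$

*Proof.* We have $K-M=(I-X)\Phi\Phi^T(I-X')^T$, so $|K_{ij}-M_{ij}|\le r_ir_j'$ by Cauchy–Schwarz. Consider
$$M_{ij}-H_{ij}=\max\{0,\,M_{ij}-r_ir_j'\}.$$
This is at most $K_{ij}$ because $K_{ij}\ge0$, and it is at least $\max\{0,K_{ij}-2r_ir_j'\}$. The bounds on $G$ follow. The bound on $H$ follows from $M_{ij}\ge K_{ij}-r_ir_j'\ge-r_ir_j'$. ∎

### A.3 Completing the Proof of Theorem 1

**Choice of tolerance.** If $\bar t>4k$, take $X=X'=0$ and $\sigma^2=\eta\bar t/(4k)$. Then $r_i=r_i'=1$ and $M=H=0$. Also $T\ge t-k\ge\bar t/4$.

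If $\bar t\le4k$, obtain $X$ and $X'$ from two independent runs of Lemma 8, and set $\sigma^2=\eta\sqrt{\rho\rho'}/(kL)$. By Markov's inequality, $\rho,\rho'\le LT$ with probability at least $0.99$. If $\rho\rho'=0$, then $M=K$ and $M\mathbf 1$ gives the exact degrees.

In both cases we may therefore assume
$$0<\sigma^2\le\eta T/k\le1/4.$$

**The estimator.** Put $w=K|X'|^T\mathbf 1$ and $a=\bar d+|X|d+w+|X|w$. Then $a_i\ge\bar d_i+\sum_j|M_{ij}|$. The columns already read determine $a$, $M\mathbf 1$, and every entry of $M$ and $H$. Define
$$p_{ij}=\min\Big\{1,\frac{Lr_ir_j'}{\sigma^2\bar d_i}\Big\},\qquad q_{ij}=\min\Big\{1,\frac{Lr_ir_j'a_i}{\sigma^2\bar d_i^{\,2}}\Big\}.$$
Draw independent indicators $\zeta_{ij}$ and $\zeta'_{ij}$ with these means, and set
$$\hat d_i=(M\mathbf 1)_i+\sum_j\frac{\zeta_{ij}}{p_{ij}}G_{ij}-\sum_j\frac{\zeta'_{ij}}{q_{ij}}H_{ij}.$$
Terms with $r_ir_j'=0$ vanish and are omitted. Only the first sum reads new entries of $K$.

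**Accuracy.** Since $K=M+G-H$, the estimator is unbiased. When $p_{ij}<1$, Lemma 9 gives $G_{ij}/p_{ij}\le2\sigma^2\bar d_i/L$. When $q_{ij}<1$, it gives $|H_{ij}|/q_{ij}\le\sigma^2\bar d_i^{\,2}/(La_i)$. Also $\sum_jG_{ij}\le d_i$ and $\sum_j|H_{ij}|\le a_i$. These bounds yield the following property, conditional on $X$ and $X'$.

> **(P)** The errors $e_i$ are independent. Each is a sum of independent mean-zero terms of magnitude at most $2\sigma^2/L$, with total variance at most $3\sigma^2/L$.

By Bernstein's inequality, $\max_i|e_i|\le\sigma$ except with probability $2ne^{-L/7}$.

**Entries read.** If $\bar t>4k$, then $\sum_{ij}p_{ij}\le nL\bar t/\sigma^2=4nkL/\eta$. Otherwise, Cauchy–Schwarz and $\sum_j\bar d_j\le n^2$ give
$$\sum_{ij}p_{ij}\le\frac L{\sigma^2}\Big(\sum_i\frac{r_i}{\bar d_i}\Big)\Big(\sum_jr_j'\Big)\le\frac L{\sigma^2}\sqrt{\bar t\rho}\,\sqrt{n^2\rho'}\le\frac{2L^2nk^{3/2}}\eta.\tag{4}$$
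Lemmas 7 and 8 read a further $\tilde O(nt+nk)=\tilde O(nk/\eta)$ entries.

**Time.** Lemma 8(ii) and (iii), with the independence of $X$ and $X'$, give $\mathbb E[a_i\mid X]=\tilde O(k^2)d_i$. So, with probability at least $0.99$,
$$\sum_ir_ia_i/\bar d_i^{\,2}\le\tilde O(k^2)\sum_ir_i/\bar d_i.$$
Then $\sum_{ij}q_{ij}$ is at most $\tilde O(k^2)$ times our bound on $\sum_{ij}p_{ij}$.

To draw the indicators quickly, sort the $r_j'$. In each row, group the probabilities dyadically, with one group for those below $1/n$. Use geometric skips and rejection within each group. This takes $\tilde O(1)$ expected time per row and per sample. Each sampled term takes $\mathrm{poly}(k,\log n)$ time to evaluate. ∎

## Appendix B. Proof of Theorem 2

We prove the guarantees with $O(\epsilon)$ in place of $\epsilon$, for $\epsilon$ below a small constant. Rescaling $\epsilon$ then gives the theorem. Take $\eta=\epsilon/16$ for (a) and $\eta=\epsilon^2/16$ for (b).

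Step 1 stops after at most $3nLk/\epsilon$ draws. If it returns $B=0$, then $t>2k/\epsilon$. Every rank-$k$ cost lies in $[t-k,t]$, so all the guarantees hold, with $\alpha=t$.

Otherwise $t\le4k/\epsilon$, and Theorem 1 applies. Step 2 reads fewer than $k/\epsilon$ full rows, because each such row contributes more than $\epsilon\bar t/k$ to $\bar t$. Setting their errors to zero preserves (P).

Throughout, write $\hat A=(I+E)A$ with $E$ diagonal. If $\max_i|e_i|\le\sigma\le1/2$, then $\|E\|_2\le\sigma$ and $\hat T\le2T$. Let $P_\star$ project onto the top-$k$ right singular subspace of $A$.

### B.1 Technical Lemmas

We use the following theorem of Musco and Musco (2017). Given entry access to an SPSD matrix $S$ and an integer $m$, recursive ridge leverage score sampling takes $\tilde O(nm^2)$ time and reads entries only from the diagonal and $\tilde O(m)$ columns. With probability at least $0.99$, it returns a factored Nyström approximation $\tilde S$ with
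$$0\preceq S-\tilde S\preceq\frac{\mathrm{tail}_m(S)}mI.$$

**Lemma 10.** *Let $\alpha=\mathrm{tr}(\hat N-BB^T)$. With probability at least $0.99$, we have $\alpha\ge0$, and every rank-$k$ projection $\Pi$ satisfies*
$$\widehat{\mathrm{cost}}(\Pi)\le\|(I-\Pi)B\|_F^2+\alpha\le(1+2\epsilon)\,\widehat{\mathrm{cost}}(\Pi).$$

*Proof.* Apply the cited theorem with $S=\hat N$ and $m=\lceil k/\epsilon\rceil$. Truncation to rank $2m$ removes an SPSD matrix of norm at most $\lambda_{2m+1}(\hat N)\le\hat T/m$. Hence $0\preceq\hat N-BB^T\preceq(2\hat T/m)I$. The middle expression exceeds $\widehat{\mathrm{cost}}(\Pi)$ by $\mathrm{tr}(\Pi(\hat N-BB^T))$, which lies in $[0,2\epsilon\hat T]$. ∎

**Lemma 11 (Stability).** *Let $T\le\tau\le t\le4k/\epsilon$. Suppose the $e_i$ are independent and mean-zero, with variances at most $\sigma^2\le\epsilon^2\tau/(16k)$. Outside an event of probability $0.01$, the bound $\max_i|e_i|\le\sigma$ implies*
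$$|\widehat{\mathrm{cost}}(\hat\Pi)-\mathrm{cost}(\Pi)|\le9\epsilon\,\mathrm{cost}(\Pi)$$
*for all rank-$k$ projections with $\mathrm{cost}(\Pi)\ge\tau$ and $\|\hat\Pi-\Pi\|_F^2\le2k\sigma^2$. If also $\sigma\le\epsilon$, the implication holds with no assumption on the law of the $e_i$.*

*Proof.* Put $A_1=AP_\star$, $A_2=A-A_1$, and $\delta=\|(I+E)A_2\|_F^2-T$. Then
$$\mathrm{cost}(\Pi)=\|(I-\Pi)A_1\|_F^2+T-\|\Pi A_2\|_F^2,$$
$$\widehat{\mathrm{cost}}(\hat\Pi)=\|(I-\hat\Pi)(I+E)A_1\|_F^2+T+\delta-\|\hat\Pi(I+E)A_2\|_F^2.$$
Since $\|A\|_2=1$, both $\|EA_1\|_F$ and $\|\hat\Pi EA_2\|_F$ are at most $\sigma\sqrt k$. Corresponding matrices in the two lines therefore differ by at most $3\sigma\sqrt k$ in Frobenius norm. Both squared norms in the first line are at most $\mathrm{cost}(\Pi)$. Thus
$$|\widehat{\mathrm{cost}}(\hat\Pi)-\mathrm{cost}(\Pi)-\delta|\le12\sigma\sqrt{k\,\mathrm{cost}(\Pi)}+18\sigma^2k\le5\epsilon\,\mathrm{cost}(\Pi).$$

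Let $w_i\le1$ be the squared row norms of $A_2$, which sum to $T$. Then
$$\delta=-\sum_iw_ie_i+\sum_i\frac{w_ie_i^2}{1+e_i}.$$
The hypotheses give $\sigma^2\le\epsilon/4$, so the second sum is at most $\epsilon\tau$. The first sum has variance at most $\sigma^2T\le\epsilon^2\tau^2/16$. By Chebyshev's inequality, its magnitude is at most $3\epsilon\tau$ with probability at least $0.99$. If $\sigma\le\epsilon$, we have $|\delta|\le2\sigma T\le2\epsilon\tau$ directly. ∎

### B.2 Completing the Proof of Theorem 2(b)

Lemma 11, with $\tau=T$ and $\hat\Pi=\Pi$, and Lemma 10 together give (2).

For a cluster $J$, the vectors $\hat D^{1/2}\mathbf 1_J$ and $D^{1/2}\mathbf 1_J$ agree entrywise to relative error $\sigma$. The sine of their angle is therefore at most $\sigma$. Different clusters have disjoint supports, so $\|\hat\Pi_{\mathcal J}-\Pi_{\mathcal J}\|_F^2\le2k\sigma^2$. The two lemmas now give, for every partition,
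$$\|(I-\hat\Pi_{\mathcal J})B\|_F^2+\alpha=(1\pm O(\epsilon))f(\mathcal J).\tag{5}$$
The first term is the weighted $k$-means cost of the points $b_i/\hat d_i^{1/2}$. Since $\alpha\ge0$, a $\gamma$-approximate minimizer of that term is also a $\gamma$-approximate minimizer of the left side of (5). This proves (3). ∎

### B.3 Completing the Proof of Theorem 2(a)

The saving of a factor $1/\epsilon$ comes from cancellation among the independent degree errors. If $T=0$, the degrees are exact and Lemma 10 suffices. Otherwise take $\Phi$ to be $n\times n$, and put
$$\lambda=T/k,\qquad\Sigma=A^TA,\qquad\hat\Sigma=\hat A^T\hat A.$$
Note that $\sigma^2\le\epsilon\lambda$ and $t\le k(1+\lambda)$.

**A spectral bound.** Let $u_i=(\Sigma+\lambda I)^{-1/2}\phi_i/\sqrt{d_i}$. Since $\|\Sigma\|_2=1$, we have $\sum_iu_iu_i^T\preceq I/(1+\lambda)$. Every row that was not read in full in Step 2 satisfies
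$$\|u_i\|^2\le\frac1{\lambda d_i}\le\frac{\epsilon\bar t}{k\lambda}\le\frac{2\epsilon(1+\lambda)}\lambda.$$
By (P), the matrix $\sum_ie_iu_iu_i^T$ is a sum of independent mean-zero terms with $R\le2\epsilon/L$ and $v\le6\epsilon^2/L$. By Bernstein's inequality, its norm is at most $\epsilon$ except with probability $2ne^{-L/14}$.

We have $d_i/\hat d_i-1=-e_i+e_i^2/(1+e_i)$. The second-order terms add at most $2\sigma^2/(1+\lambda)\le2\epsilon$ to the norm. Hence
$$-3\epsilon(\Sigma+\lambda I)\preceq\hat\Sigma-\Sigma\preceq3\epsilon(\Sigma+\lambda I).\tag{6}$$

**Passing to feature space.** Let $\Pi=ZZ^T$. Lemma 10 gives $\widehat{\mathrm{cost}}(\Pi)\le(1+2\epsilon)\hat T$. Choose a rank-$k$ projection $P$ with $\Pi\hat A(I-P)=0$. Then
$$\widehat{\mathrm{cost}}(\Pi)=\|(I-\Pi)\hat AP\|_F^2+\|\hat A(I-P)\|_F^2,$$
and the last term is at least $\hat T$. Since $\hat T\le2T$, it follows that
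$$\|(I-\Pi)\hat AP\|_F^2\le4\epsilon T,\qquad\mathrm{tr}\big((P_\star-P)\hat\Sigma\big)\le4\epsilon T.\tag{7}$$

**Returning to the true degrees.** Put $x=\|A(I-P)\|_F^2$, and let $Q$ project onto the sum of the ranges of $P$ and $P_\star$. Then $P_\star-P=(Q-P)-(Q-P_\star)$ is a difference of two projections of rank at most $k$. Their traces against $\Sigma+\lambda I$ are at most $x+T$ and $2T$, respectively. By (6) and (7),
$$x-T=\mathrm{tr}\big((P_\star-P)\Sigma\big)\le4\epsilon T+3\epsilon(x+3T).$$
Thus $x\le(1+O(\epsilon))T$. Finally,
$$\mathrm{cost}(\Pi)\le x+\|(I-\Pi)AP\|_F^2\le x+8\epsilon T+2\|EAP\|_F^2,$$
and $\|EAP\|_F^2\le\sigma^2k\le\epsilon T$. ∎

## Appendix C. Proof of Theorem 3

Only the degree estimator changes. We use $k$-means++ seeding (Arthur and Vassilvitskii, 2007), which selects $k$ input points whose expected $k$-means cost is at most $8(\ln k+2)$ times the optimum. Run it on the feature vectors of each level and read the selected columns. Let $l(i)$ be the selected point nearest to $i$ within its level, and put
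$$r_i=\|\phi_i-\phi_{l(i)}\|,\qquad\rho=\sum_ir_i^2/\bar d_i.$$

Let $m_J$ be the optimal centers in (1), and let $\nu_J=m_J/\|m_J\|$. As $\|\phi_i\|=1$, we have $\|\phi_i-\nu_J\|\le2\|\phi_i-d_im_J\|$. Hence $\sum_J\sum_{i\in J}\|\phi_i-\nu_J\|^2/d_i\le4f^\star$. Comparing with the centers $\nu_J$ in each level gives $\mathbb E\rho=O(f^\star\log n)$. Thus $\rho\le Lf^\star$ with probability at least $0.99$.

Let $S_{ij}=\sqrt{K_{ij}}$ and $l=l(i)$. Since $S$ is the Gram matrix of unit vectors,
$$|S_{ij}-S_{lj}|^2\le2-2S_{il}\le2-2K_{il}=r_i^2.$$
Consequently,
$$\sum_j(K_{ij}-K_{lj})^2\le r_i^2\sum_j(S_{ij}+S_{lj})^2\le2r_i^2(d_i+d_l)\le10r_i^2d_i.$$
Cauchy–Schwarz also gives $|K_{ij}-K_{lj}|\le r_i$.

If $\rho=0$, then $d_i=d_{l(i)}$ is known exactly. Otherwise set
$$\sigma^2=\frac{\epsilon^2\rho}{16kL},\qquad p_i=\min\Big\{1,\frac{L(1+r_i^2/\sigma^2)}{\bar d_i}\Big\},\qquad\hat d_i=d_l+\sum_j\frac{\zeta_{ij}}{p_i}(K_{ij}-K_{lj}),$$
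where the $\zeta_{ij}$ are independent indicators with mean $p_i$.

Each $e_i$ is a sum of independent mean-zero terms of magnitude at most $\sigma/(2L)$, with total variance at most $10\sigma^2/L$. By Bernstein's inequality, $\max_i|e_i|\le\sigma$ except with probability $2ne^{-L/21}$. The expected number of entries read is at most $nL(\bar t+\rho/\sigma^2)=\tilde O(nk/\epsilon^2)$.

Lemma 11 with $\tau=f^\star$ applies to every $\Pi_{\mathcal J}$. Together with Lemma 10 it gives (5), and hence (3). ∎

## Appendix D. Proof of Theorem 4

In this appendix, $o(1)$ refers to $n\to\infty$ with $k,\epsilon,\gamma$ fixed. All other implied constants are absolute.

### D.1 The Hard Instances

The construction has an integer parameter $1\le g\le k$ and a bias $0<\beta\le1/2$. Put $r^2=1/(2g)$. Let $\Delta$ be the even integer nearest to $\big(rn/(\sqrt2\,g(1-r^2))\big)^{1/2}$, and put $h=g\Delta/2$. Then $h^2=\Theta(n\sqrt g)$.

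There are $2h$ *anchors*, labelled $a=(p,b)$ with a *pair* $p\in[h]$ and a *sign* $b=\pm1$. They form $g$ groups, each consisting of $\Delta/2$ pairs. The other $n-2h$ points form the *bulk*.

Draw $\xi\in\{\pm1\}^h$ uniformly, and put $s_{(p,b)}=b\xi_p$. Each bulk point $j$ independently draws a uniform pair $p_j$. It then draws the sign $b_j=b$ with probability $(1+\beta b\xi_{p_j})/2$.

Let $u_0,\dots,u_g$ and $v_a$ be distinct standard basis vectors. An anchor $a$ in group $\ell$ and a bulk point $j$ have features
$$\phi_a=\sqrt{1-r^2}\,u_\ell+rv_a,\qquad\phi_j=\big(u_0+v_{(p_j,b_j)}\big)/\sqrt2.$$

Call an instance *typical* if every label $a$ is drawn by $(1+\beta s_a\pm n^{-1/8})\,n/(2h)$ bulk points. By the Chernoff bounds, this has probability $1-o(1)$. In a typical instance,
$$d_a=(1-r^2)\Delta\,(2+\beta s_a+o(1)),\qquad d_j=(1+o(1))\,n/2.$$

Put $y_\ell=Au_\ell$. These vectors have disjoint supports, and $\|y_0\|=1+o(1)$. For $\ell\ge1$, let $\mathbf 1_\ell$ and $s_\ell$ be the restrictions of $\mathbf 1$ and $s$ to group $\ell$. They are orthogonal. Up to $o(1)$ in norm,
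$$y_\ell=\frac{\mu_0\mathbf 1_\ell-\mu_1s_\ell}{\sqrt\Delta},\qquad\text{where }\mu_0\pm\mu_1=(2\mp\beta)^{-1/2}.\tag{8}$$
Thus $\mu_0=\Theta(1)$ and $\mu_1=\Theta(\beta)$.

The vectors $Av_a$ also have disjoint supports. Their squared norms are each $o(1)$ and have a sum $T_0\le2$. Uniformly over rank-$k$ projections, it follows that
$$\mathrm{cost}(\Pi)=T_0+\sum_{\ell=0}^g\|(I-\Pi)y_\ell\|^2-o(1).\tag{9}$$

### D.2 An Information Bound

**Lemma 12.** *Suppose each possible output determines at most $2^k$ Hamming balls of radius $h/4$, whose union contains $\xi$ for every typical instance on which that output is valid. Then success with probability $2/3$ requires $\Omega(n\sqrt g/\beta^2)$ entries.*

*Proof.* By averaging, we may assume that the algorithm is deterministic and makes $q$ off-diagonal queries. We give it a stronger oracle. To *expose* a point is to reveal its label, and the anchors are exposed from the start. A query is answered by saying whether the two points have the same pair. If they do, both are exposed. A bulk point is also exposed once it has taken part in $\lceil h/2\rceil$ queries. These answers determine the requested entries.

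Consider a query involving an unexposed point $j$. Condition on $\xi$, the transcript, and the labels of all other points. Then $p_j$ is uniform over the pairs not excluded by its earlier negative answers, and at least $h/2$ pairs remain. So the answer is positive with probability at most $2/h$. Positive answers therefore expose at most $4q/h$ bulk points in expectation. The query limit exposes at most $4q/h$ more.

Let $\mathcal P_\xi$ be the law of the transcript given $\xi$, and let $\mathcal P_0$ be its law when all signs are unbiased. Their likelihood ratio is the product of $1+\beta b_j\xi_{p_j}$ over the exposed bulk points. The decision to expose $j$ depends only on the pairs and on signs revealed earlier, so $b_j$ still has its original conditional law at that moment. By Jensen's inequality, each factor has conditional expected logarithm at most $\ln(1+\beta^2)\le\beta^2$. Hence the mutual information satisfies
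$$I(\xi;\text{transcript})\le\mathbb E_\xi\,\mathrm{KL}(\mathcal P_\xi\|\mathcal P_0)\le8\beta^2q/h.$$

On the other hand, $\xi$ lies in the balls determined by the output with probability at least $1/2$. An independent copy of $\xi$ does so with probability at most $2^ke^{-h/8}$, by Hoeffding's inequality. Data processing gives, for large $n$,
$$I(\xi;\text{transcript})\ge\tfrac12(h/8-k\ln2)-\ln2\ge h/20.$$
Therefore $q\ge h^2/(160\beta^2)$. ∎

### D.3 Completing the Proof of Theorem 4

We verify the hypothesis of Lemma 12 in each case. Below, $C_1$ is a large absolute constant, and $c_0$ is small in terms of $C_1$, so that $\beta\le1/2$.

**(a)** Take $g=k-1$ and $\beta^2=C_1\epsilon/g$. Let $\Pi_0$ project onto the span of $y_0,\dots,y_g$. Then $T\le\mathrm{cost}(\Pi_0)\le T_0$. By (9), a valid $\Pi$ satisfies $\sum_\ell\|(I-\Pi)y_\ell\|^2\le2\epsilon+o(1)$. Since $\|y_\ell\|^2\ge1/3$, this gives $\|\Pi-\Pi_0\|_F^2=O(\epsilon)$.

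Suppose $\Pi$ is valid for two typical instances, with sign vectors $\xi$ and $\xi'$. Then $\|\Pi_0-\Pi_0'\|_F^2=O(\epsilon)$. If the signs differ on a fraction $x_\ell$ of group $\ell$, then (8) shows that $y_\ell$ and $y_\ell'$ have cosine
$$1-\frac{2x_\ell\mu_1^2}{\mu_0^2+\mu_1^2}+o(1).$$
So $\|\Pi_0-\Pi_0'\|_F^2\ge\Omega(\beta^2\sum_\ell x_\ell)-o(1)$. For large $C_1$, the average of the $x_\ell$ is at most $1/4$. One ball therefore suffices.

**(b)** Take $g=k$, $\beta^2=C_1\epsilon^2/g$, and $\theta=g^{-1/2}\ge\beta$. Suppose $B$ is valid for typical instances with sign vectors $\xi$ and $\xi'$. Let $\Pi_\pm$ project onto the span of the $g$ vectors $\mathbf 1_\ell\pm\theta s_\ell'$.

By (8), $\|(I-\Pi_\pm)y_\ell\|^2=O(1/g)$ for $\ell\ge1$. So both projections have cost $O(1)$ on both instances. On the instance with signs $\xi$, equations (8) and (9) give
$$\mathrm{cost}(\Pi_+)-\mathrm{cost}(\Pi_-)=\frac{4\theta\mu_0\mu_1g}{1+\theta^2}\cdot\frac{\langle\xi,\xi'\rangle}h+o(1).$$
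On the other instance, the same formula holds with the last fraction equal to $1$.

The constant $\alpha$ cancels in these differences, so by (2) they agree to within $O(\epsilon)$. The first fraction is $\Theta(\sqrt{C_1}\,\epsilon)$. For large $C_1$, this forces $\langle\xi,\xi'\rangle\ge h/2$. Again one ball suffices.

**(c)** Take $g=\lfloor(k-1)/2\rfloor$ and $\beta^2=C_1(\gamma-1)/g$. Consider the partition that keeps the bulk together and splits each group according to $s_a$. Refine it to $k$ parts if necessary. Degrees are constant on each part up to a factor $1+o(1)$, so every $y_\ell$ is within $o(1)$ of the range of its projection. Thus $f^\star\le T_0+o(1)$. By (9), a valid partition satisfies
$$\sum_{\ell=1}^g\|(I-\Pi_{\mathcal J})y_\ell\|^2\le2(\gamma-1)+o(1).\tag{10}$$

The left side is the weighted $k$-means cost of the points $\phi_i/d_i$ after projection onto $\mathrm{span}(u_1,\dots,u_g)$. A projected anchor has norm $\sqrt{1-r^2}/d_a$. Up to $o(1/\Delta)$, this norm takes one of two values according to $s_a$, and the two values differ by $\Theta(\beta/\Delta)$.

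Give each cluster the sign whose value is nearer to the norm of its centroid. Each anchor whose $s_a$ differs from the sign of its cluster adds $\Omega(\beta^2/\Delta)$ to the left side of (10). More than $h/4$ such anchors would add $\Omega(g\beta^2)$, which contradicts (10) for large $C_1$.

The $2^k$ ways to assign signs to the clusters give $2^k$ candidates for $\xi$, read off from the anchors $(p,+1)$. One of them is within distance $h/4$ of $\xi$.

In each case, substituting $g$ and $\beta$ into Lemma 12 gives the stated bound. ∎

## Appendix E. Proofs of Theorem 5 and Proposition 6

### E.1 The Lower Bound of Theorem 5

Put $h=50c$, $m=\lfloor(n-2h)/h\rfloor$, and $r^2=2h/m=\Theta(c^2/n)$. For small $c_0$, we have $r^2\le1/2$. Use $2h$ anchors $(p,b)$ as before. Divide the bulk into $h$ fixed sets of size $m$ or $m+1$, one for each pair. Draw $\xi\in\{\pm1\}^h$ uniformly, and set
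$$\phi_{(p,b)}=\sqrt{1-r^2}\,u_1+rv_{(p,b)},\qquad\phi_j=\sqrt{1-r^2}\,u_0+rv_{(p,\xi_p)}\quad(j\text{ in set }p).$$
The anchor $(p,-\xi_p)$ is *light*: its degree is $d_-=2h(1-r^2)+r^2\in[h,2h]$. The anchor $(p,\xi_p)$ is *heavy*: its degree is at least $d_-+2h$. Also $t\le4$.

Consider the partition into light anchors, heavy anchors, and bulk. Within each part, degrees differ by at most $r^2$. In (1), take as center the common component $\sqrt{1-r^2}\,u_\ell$ of the part, divided by its smallest degree. This gives
$$T\le f^\star\le(r^2+r^4)t\le8r^2.$$

Each column of $K$ depends on only one coordinate of $\xi$. After $c$ columns, at least $49c$ coordinates remain independent and uniform.

Suppose the algorithm returns a partition. Label each cluster light or heavy according to whether the norm of its center exceeds $3/(4d_-)$. Each mislabelled anchor adds at least $1/(64h)$ to $f$. There are eight labellings. By Hoeffding's inequality, with probability at least $1-8e^{-49c/8}>0.9$, all of them mislabel at least $49c/4$ anchors. Hence $\mathbb Ef(\mathcal J)=\Omega(1)$.

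Suppose instead that it returns a projection $\Pi$. Given the columns read, $Au_1$ is a fixed vector plus $\sum_p\xi_pw_p$, summed over the unseen pairs. The $w_p$ are orthogonal, with $\|w_p\|^2=\Omega(1/h)$. Hence
$$\mathbb E\,\mathrm{cost}(\Pi)\ge\mathbb E\sum_p\|(I-\Pi)w_p\|^2\ge(49c-3)\,\Omega(1/h)=\Omega(1).$$

In both cases, some fixed $\xi$ gives ratio $\Omega(1/r^2)=\Omega(n/c^2)$. ∎

### E.2 The Upper Bound of Theorem 5

Run Algorithm 1 with $\eta=\epsilon^3/16$. Then $\sigma\le\epsilon$, so Lemma 11 needs no independence between rows.

In Step 1, let all rows draw the same columns, and stop after $\lceil L\sqrt n\rceil$ draws. An unfinished row has $d_i\le\frac32\sqrt n$. If more than $3k\sqrt n/\epsilon$ rows are unfinished, then $t>2k/\epsilon$ and $B=0$ is valid. Otherwise read their columns and set $\bar d_i=d_i$.

In Step 2, write $p_{ij}=\min\{1,x_ir_j'\}$. Section A.3 shows that $(\sum_ix_i)(\sum_jr_j')\le q$ for some $q=\tilde O(nk^{3/2}/\eta)$. Draw one uniform $\omega_j\in[0,1]$ per column, and set $\zeta_{ij}=1$ when $\omega_j\le p_{ij}$. Each $e_i$ keeps its law.

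Put $\theta=\sum_ix_i/\sqrt q$. At most $\sqrt q$ rows have $x_i>\theta$, and we read their columns. All other samples lie in columns with $\omega_j\le\theta r_j'$, of which there are at most $\sqrt q$ in expectation. The remaining steps use $\tilde O(k/\epsilon)$ columns. ∎

### E.3 Proof of Proposition 6

Divide the points into three nearly equal blocks. Let the off-diagonal entries be $1/2$ within blocks and $0$ between blocks. Then set one uniformly random symmetric pair of entries, between block 3 and the union of blocks 1 and 2, to $1/2$. The result is half of a block-diagonal matrix of ones plus a diagonally dominant matrix, so it is an affinity matrix.

Its graph has two components. The only partition with $\mathrm{Ncut}=0$ isolates the block that the hidden pair misses. An algorithm that reads $o(n^2)$ entries finds the pair with probability $o(1)$. It therefore identifies that block with probability at most $1/2+o(1)$. ∎
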